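# The Price of Stability in k-Partite Ranking for Ontology Similarity Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ontology concepts can be compared through a real score learned by $k$-partite ranking, and the usual guarantees for such a score rest on uniform stability. We ask how much accuracy stability costs. We consider deterministic algorithms on a finite vertex set that receive $M$ independent, possibly noisy, ratings and move no score by more than $\mu\le1/8$ when one sample point is replaced. The ranking error is measured after unit exponential noise is added to the scores, and is compared with the error of the best of $N$ given rankings. For $k=2,3$, the worst-case minimax excess error has order $\min\{1,\sqrt{\ln N/M}+(\ln N/(\mu M))^{2/3}\}$. For $k\ge4$, it has order $\min\{1,1/(\mu\sqrt M)\}$, up to a factor $(\ln N)^{3/2}\ln(2+\mu\sqrt M)$. The threshold for uniform consistency therefore jumps from $\mu=1/M$ to $\mu=1/\sqrt M$ at four rates, exactly where the classical stability bounds become vacuous. Below this threshold, every such algorithm is asymptotically no better than random ordering on some three-vertex distribution, depending on $M$, for which the best ranking beats random ordering by a constant.

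## 1. Introduction and Motivations

An ontology arranges concepts as the vertices of a graph. One economical way of comparing them is to learn a score $f:V\to\mathbb R$ and to regard $v$ and $v'$ as similar when $|f(v)-f(v')|$ is small. Gao and Xu [1] give the $k$ branches of an ontology tree ordered rates and learn $f$ by $k$-partite ranking [2]. They ask for both a small ranking error and good stability. Following Bousquet and Elisseeff [3] and Agarwal and Niyogi [4], they bound the generalization error of an algorithm whose scores move by at most $\mu$ when one of $M$ sample points is replaced. The bound is informative when $\mu\sqrt M$ is small. Later work [5, 6], extended to pairwise losses in [7], replaced $\mu\sqrt M$ by $\mu\ln M$.

These results describe the benefit of stability. They leave open whether an accurate ranking algorithm can have it. The question makes sense only after a scale is fixed for the scores.

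*Example 1.* Multiplying bounded scores by a tiny constant makes any algorithm as stable as we wish and changes no ordering. Stability bounds therefore concern losses that treat very close scores as nearly tied, such as the $\gamma$-ranking loss of [1]. We use losses of this kind.

For binary classification, Dagan and Feldman [8] showed that stability $\mu$ costs an excess error of order $d/(\mu M)$, up to logarithms, for VC dimension $d$. Chakraborty, Luo, and Barber [9] study such tradeoffs in statistical estimation. For ranking, Duchi, Mackey, and Jordan [10] proved the inconsistency of broad families of convex surrogates. Uematsu and Lee [11] found a condition, satisfied for at most three rates, under which the optimal multipartite score is a ratio of linear functions of the class probabilities.

The main contribution of this paper is to determine the stability–accuracy tradeoff for deterministic ranking algorithms, in the setting of Section 2. We do so up to constants for $k\le3$, and up to factors polylogarithmic in the sample size and the number of benchmark rankings for $k\ge4$. For two or three rates, stability costs a term with exponent $2/3$ in place of the exponent $1$ of classification. From four rates on, no deterministic algorithm with $\mu\sqrt M$ bounded is uniformly consistent, whether or not it minimizes a convex objective.

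Several ingredients have precedents. Topological obstructions occur in social choice [12] and in replicable learning [13]. We use the exponential weights of McSherry and Talwar [14]. Representing average ranks by a paired-comparison model is classical; see Aldous and Kolesnik [15] for the Bradley–Terry model. Here we derive a closed form for exponential noise and prove that it is stable. The algorithm for general $k$ uses the ideas of distance to instability [16] and of random thresholds [17].

Section 2 states the results, and Section 3 collects the tools. The lower bounds are proved in Section 4, and the algorithms are constructed in Section 5.

## 2. Formal Setting and Main Results

Let $V$ be a finite set of vertices and $P$ a distribution on $V\times\{1,\dots,k\}$. A vertex may receive different rates on different occasions. The sample $T=((X_i,Y_i))_{i\le M}$ is drawn independently from $P$, and $(X,Y)$, $(X',Y')$ denote two further independent draws. An *algorithm* is a deterministic map $T\mapsto f_T\in\mathbb R^V$.

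**Definition 2.** A *link* is an odd nondecreasing function $\psi:\mathbb R\to[-1,1]$ that is concave on $[0,\infty)$. Its ranking loss and ranking error are

$$l_\psi(f,v,v')=\frac{1-\psi(f(v)-f(v'))}{2},\qquad er_\psi(f)=2\,\mathbf E\big[\mathbf 1_{Y>Y'}\,l_\psi(f,X,X')\big].\tag{1}$$

Writing $\theta=\mathbf P(Y\ne Y')$, we have

$$er_\psi(f)=\frac{\theta-G_\psi(f)}2,\qquad G_\psi(f)=\mathbf E\big[\operatorname{sgn}(Y-Y')\,\psi(f(X)-f(X'))\big].\tag{2}$$

Random ordering has error $\theta/2$.

*Example 3.* The link $\operatorname{sgn}$ gives the probability of misordering a pair, with ties counted as one half. We write $er_0$ and $G_0$ in this case. The link $\max\{-1,\min\{1,t/\gamma\}\}$ gives a symmetric version of the $\gamma$-ranking loss. The *exponential link* is

$$\psi(t)=\operatorname{sgn}(t)\,(1-e^{-|t|}),\tag{3}$$

and for it we omit the subscript. If $(\xi_v)_{v\in V}$ are independent unit exponential variables, then $er(f)=\mathbf E\,er_0(f+\xi)$.

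**Definition 4.** Call two samples *neighbors* if they differ in one point. An algorithm has *score stability* $\mu$ if $\|f_T-f_{T'}\|_\infty\le\mu$ for all neighbors. It has *loss stability* $\alpha$ for $\psi$ if

$$|l_\psi(f_T,v,v')-l_\psi(f_{T'},v,v')|\le\alpha$$

for all neighbors and all $v,v'$.

For the exponential link, score stability $\mu$ implies loss stability $\mu$.

Let $\mathcal F\subset\mathbb R^V$ be a nonempty class of at most $N\ge2$ benchmark rankings, and put $L=\ln N$. Only the induced orders matter, so every class on $V$ is equivalent to a finite one. The algorithm need not output a member of $\mathcal F$. Define

$$\mathcal E_k(M,\mu,N)=\sup_{V,\mathcal F}\ \inf\ \sup_P\Big\{\mathbf E\,er(f_T)-\min_{h\in\mathcal F}er_0(h)\Big\},\tag{4}$$

where the infimum is over algorithms with score stability $\mu$. We call the quantity in braces the *excess error*. The letters $c,C$ denote positive absolute constants that may change between occurrences.

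**Theorem 5.** *Let $M\ge1$, $N\ge2$, and $0<\mu\le1/8$.*

*(i) For $k\in\{2,3\}$, up to absolute constant factors,*

$$\mathcal E_k(M,\mu,N)\asymp\min\Big\{1,\ \sqrt{\frac LM}+\Big(\frac L{\mu M}\Big)^{2/3}\Big\}.$$

*(ii) For $k\ge4$,*

$$c\min\Big\{1,\frac1{\mu\sqrt M}\Big\}\le\mathcal E_k(M,\mu,N)\le C\,\frac{L^{3/2}\ln(2+\mu\sqrt M)}{\mu\sqrt M}.$$

*In particular, for fixed $N$, $\mathcal E_k\to0$ if and only if $\mu M\to\infty$ when $k\le3$, and if and only if $\mu\sqrt M\to\infty$ when $k\ge4$.*

For $k\le3$, stability is thus free down to $\mu\asymp(L/M)^{1/4}$. For $k\ge4$, any $\mu\to0$ loses the rate $M^{-1/2}$. Below the threshold $M^{-1/2}$, the whole advantage over random ordering can be lost.

**Theorem 6.** *Let $k\ge4$ and $|V|=3$, and let $\psi$ be any link. For every $M$ and every algorithm with loss stability $\alpha$ for $\psi$, there is a distribution on which random ordering has error $3/8$ and*

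$$\min_h er_0(h)\le\frac38-\frac1{72},\qquad\text{but}\qquad\mathbf E\,er_\psi(f_T)\ge\frac38-\frac{\alpha\sqrt M}{18}.$$

## 3. Stability Analysis

The lower bounds for four rates use two known inequalities.

**Theorem 7.** *(a) (See [18, Chapter 3].) If a function of $M$ independent variables changes by at most $b$ when one variable is changed, then its variance is at most $Mb^2/4$.*

*(b) (See [19].) Let $\varepsilon$ be uniform on $\{-1,1\}^M$, and let $\varepsilon^{(i)}$ be $\varepsilon$ with coordinate $i$ reversed. Every real function $H$ satisfies*

$$\mathbf E|H-\mathbf EH|\le\frac\pi2\,\mathbf E\Big(\sum_i\Big(\frac{H(\varepsilon)-H(\varepsilon^{(i)})}2\Big)^2\Big)^{1/2}.$$

**Lemma 8.** *Suppose that $g(T)$ changes by at most $b$ between neighbors. Let $\partial$ be the set of samples having a neighbor with a different value of $g$. For independent samples $T,T'$ from the same distribution,*

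$$\mathbf E|g(T)-g(T')|\le2b\sqrt M\,\mathbf P(T\in\partial).$$

*Proof.* Let $T^\varepsilon$ take its $i$th point from $T$ or from $T'$ according to $\varepsilon_i$. The pair $(T^\varepsilon,T^{-\varepsilon})$ has the law of $(T,T')$. Given $T,T'$, apply Theorem 7(b) to $H(\varepsilon)=g(T^\varepsilon)$:

$$\mathbf E_\varepsilon|H(\varepsilon)-H(-\varepsilon)|\le2\,\mathbf E_\varepsilon|H-\mathbf E_\varepsilon H|\le\frac\pi2\,b\sqrt M\,\mathbf P_\varepsilon(T^\varepsilon\in\partial).$$

Now average over $T,T'$. ∎

For the upper bounds, let $M\ge4$ and $m=\lfloor M/2\rfloor$. Let $T_1$ and $T_2$ consist of the first $m$ and the next $m$ sample points. Put

$$\widehat G(h)=\frac1{m(m-1)}\sum_{i,j\le m}\operatorname{sgn}(Y_i-Y_j)\operatorname{sgn}(h(X_i)-h(X_j)).$$

Given weights $w(y)\in\{1,2\}$ on the rates, let $\nu$ be the probability measure on $V$ proportional to $\mathbf E[w(Y)\mathbf 1_{X=v}]$. Let $\nu_1,\nu_2$ be its empirical versions on $T_1,T_2$. For $g:V\to\mathbb R$, put

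$$\Delta_g(\nu,\nu')=\sup_t|\nu(g\le t)-\nu'(g\le t)|.$$

**Lemma 9.** *(a) Between neighbors, $\widehat G(h)$ changes by at most $4/m$, and $\nu_1,\nu_2$ change by at most $2/m$ in total variation.*

*(b) For fixed $g$ and $i=1,2$, we have $\mathbf E\Delta_g(\nu,\nu_i)\le C/\sqrt M$ and*

$$\mathbf E\max_{h\in\mathcal F}\Delta_h(\nu,\nu_i)+\mathbf E\max_{h\in\mathcal F}|\widehat G(h)-G_0(h)|\le C\sqrt{L/M}.$$

*(c) If $\chi$ has total variation at most $b$ on the range of $g$, then $|\int\chi(g)\,d(\nu-\nu')|\le b\,\Delta_g(\nu,\nu')$ for all probability measures $\nu,\nu'$.*

*Proof.* Part (a) follows by counting the affected terms, and (c) is summation by parts.

For (b), the Dvoretzky–Kiefer–Wolfowitz inequality [20] states that an empirical distribution function on $m$ points has uniform error above $t$ with probability at most $2e^{-2mt^2}$. For each value of $w$, apply it to the variable that equals $g(X)$ when $w(Y)$ has this value and $+\infty$ otherwise. The normalizing factors lie in $[1,2]$, so $\mathbf P(\Delta_g(\nu,\nu_i)>t)\le Ce^{-cMt^2}$. McDiarmid's inequality [18] and (a) give the same tail for $|\widehat G(h)-G_0(h)|$. Take a union bound and integrate. ∎

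## 4. Lower Bounds for Stable k-Partite Ranking Algorithms

We start with $V=\{1,2,3\}$. For a distribution $P$, let

$$A_{vv'}=\sum_{y,y'}P(v,y)P(v',y')\operatorname{sgn}(y-y'),\qquad A=(A_1,A_2,A_3)=(A_{12},A_{23},A_{31}).$$

For a score $f$, let $(d_1,d_2,d_3)=(f(1)-f(2),\,f(2)-f(3),\,f(3)-f(1))$ and $W(f)=(\psi(d_1),\psi(d_2),\psi(d_3))$. By (2),

$$er_\psi(f)=\theta/2-\langle A,W(f)\rangle.\tag{5}$$

The vector $W(f)$ has two degrees of freedom, because $d_1+d_2+d_3=0$. With four rates, $A$ has three.

**Lemma 10.** *There is an affine map $A\mapsto P_A$ from $[-1/72,1/72]^3$ to distributions on $\{1,2,3\}\times\{1,2,3,4\}$ such that $P_A$ has the vector $A$ and gives each rate probability $1/4$.*

*Proof.* Give vertex $v$ the following masses on the rates $1,2,3,4$:

$$\tfrac12\,(o_v-s_v,\ \ n_v-t_v,\ \ n_v+t_v,\ \ o_v+s_v).$$

Expanding the definition gives

$$A_{vv'}=\tfrac12(s_vo_{v'}-s_{v'}o_v)+\tfrac12(t_vn_{v'}-t_{v'}n_v)+s_vn_{v'}-s_{v'}n_v.$$

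Take $o=(\frac1{12},\frac13,\frac1{12})$, $n=(\frac14,0,\frac14)$, and $t=(-\tau,0,\tau)$. Then

$$A_{12}=\frac{s_1}6-\frac{7s_2}{24},\qquad A_{23}=\frac{7s_2}{24}-\frac{s_3}6,\qquad A_{31}=\frac{7(s_3-s_1)}{24}+\frac\tau4.$$

These equal $A_1,A_2,A_3$ for

$$s=\tfrac13(11A_1+7A_2,\ \ 4A_2-4A_1,\ \ -7A_1-11A_2),\qquad\tau=7A_1+7A_2+4A_3.$$

On the cube we have $|s_v|\le o_v$ and $|\tau|\le1/4$, so the masses are nonnegative. Since $s$ and $t$ sum to zero, the four rates are equally likely. ∎

*Proof of Theorem 6.* The map $A\mapsto\mathbf E_{P_A}W(f_T)$ is continuous. Restrict it to the boundary of the cube and project to the plane $\mathbb R^3/\mathbb R(1,1,1)$. By the Borsuk–Ulam theorem, some antipodal pair $\pm A$ has the same image. Take independent samples $T$ from $P_A$ and $T'$ from $P_{-A}$. Then $Z=W(f_T)-W(f_{T'})$ has mean $\lambda(1,1,1)$ for some $\lambda$.

The three score differences sum to zero for each of $f_T$ and $f_{T'}$, and $\psi$ is nondecreasing. Hence $Z$ always has a nonpositive coordinate and a nonnegative coordinate, so $|\lambda|\le\max_j|Z_j-\lambda|$. Each $W_j(f_T)$ changes by at most $2\alpha$ between neighbors. Theorem 7(a) gives

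$$\lambda^2\le\sum_j\operatorname{Var}Z_j\le6M\alpha^2.$$

By (5), the expected errors under $P_A$ and $P_{-A}$ have sum

$$\frac34-\lambda(A_1+A_2+A_3)\ge\frac34-\frac{\sqrt6}{24}\,\alpha\sqrt M.$$

One of them is therefore at least $3/8-\alpha\sqrt M/18$.

Under either distribution, some pair has $A_{vv'}=1/72$. Rank $v$ above $v'$, and put the third vertex first or last. Its contributions to (5) in these two positions are opposite, so one of the two orders has error at most $3/8-1/72$. ∎

*Remark 11.* For $k=4$, the same proof works when the number of sample points of each rate is fixed and stability is required only for replacements within a rate, as in [1]. Deterministic rates can be obtained by splitting each vertex into four copies that the kernel does not distinguish. The kernel algorithm of [1] has score stability $O(1/(\lambda M))$ for regularization parameter $\lambda$. The $\gamma$-ranking loss $\min\{1,(1-t/\gamma)_+\}$ dominates its symmetric version in Example 3. Thus, if $\gamma\lambda\sqrt M\to\infty$, the worst-case $\gamma$-ranking error of that algorithm on these distributions is asymptotically at least the error of random ordering. This is the condition under which the deviation term in [1, Theorem 12] tends to zero.

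Above the threshold, a loss remains because an algorithm must pass through bad scores when it moves between two optimal orders.

**Theorem 12.** *Let $k\ge4$ and $V=\{1,2,3\}$, and let $\mathcal F$ consist of the orders $3\succ1\succ2$ and $2\succ3\succ1$. If an algorithm has loss stability $0<\alpha\le1/8$ for a link $\psi$, then for some $P$,*

$$\mathbf E\,er_\psi(f_T)-\min_{h\in\mathcal F}er_0(h)\ge\frac1{144}\min\Big\{\frac12,\frac1{64\alpha\sqrt M}\Big\}.$$

*Proof.* Put $S=W_1+W_2+2W_3$ and $D=(W_1-W_2)/2$. Every score satisfies $S\le\max\{1,2|D|\}$, as three cases show.

- If $d_1,d_2\ge0$, then $W_3\le-\max\{W_1,W_2\}$, so $S\le0$.
- If $d_1,d_2\le0$, then concavity gives $W_3\le|W_1|+|W_2|$, so $S\le W_3\le1$.
- If $d_1\ge0\ge d_2$, then $W_3\le|W_2|$, so $S\le W_1+|W_2|=2|D|$. The case $d_2\ge0\ge d_1$ is symmetric.

For $|t|\le1$, use the distribution of Lemma 10 with $A=(1+t,1-t,2)/144$. The two orders in $\mathcal F$ have sign vectors $(1,-1,1)$ and $(-1,1,1)$. Hence

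$$144\Big(er_\psi(f)-\min_{\mathcal F}er_0\Big)=(2-S)+2(|t|-tD).\tag{6}$$

Both terms are nonnegative, and the first is at least $1$ when $|D|\le1/2$.

Now evaluate $D$ at $f_T$ and consider the continuous function

$$t\mapsto\mathbf P_t(D>1/2)-\mathbf P_t(D<-1/2).$$

If it is negative everywhere, then $\mathbf P_1(D\le1/2)\ge1/2$. On this event the second term of (6) is at least $1$, which proves the bound. If it is positive everywhere, use $t=-1$ in the same way.

Otherwise, choose a zero $t$ and put $p=\mathbf P_t(|D|\le1/2)$. The function $g=\max\{-1,\min\{1,4D\}\}$ takes each of the values $\pm1$ with probability at least $(1-p)/2$. Between neighbors, $D$ changes by at most $2\alpha\le1/4$. Thus $g$ changes by at most $8\alpha$, and $\partial\subset\{|D|\le1/2\}$. Lemma 8 gives

$$(1-p)^2\le16\alpha\sqrt M\,p.$$

So $p\ge\min\{1/2,1/(64\alpha\sqrt M)\}$, and (6) completes the proof. ∎

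The exponent $2/3$ has a different cause. An accurate ranking must spread its scores over a long interval, and a rarely sampled vertex cannot cross that interval.

**Theorem 13.** *For all $k\ge2$ and $\mu>0$,*

$$\mathcal E_k(M,\mu,N)\ge c\min\{1,\sqrt{L/M}+(L/(\mu M))^{2/3}\}.$$

*Proof.* Use only the rates $1$ and $2$. Write $\pi(v)=\mathbf P(X=v)$ and $\eta(v)=\mathbf P(Y=2\mid X=v)$. If $h$ orders the vertices as $\eta$ does, then

$$er(f)-er_0(h)=2\sum_{\eta(v)>\eta(v')}\pi(v)\pi(v')(\eta(v)-\eta(v'))\,l(f,v,v').\tag{7}$$

Let $d=\lfloor\log_2N\rfloor$. Increasing $\mu$ only weakens the constraint, so we may assume $\mu M\ge d$. Put

$$\Lambda=\lceil(\mu M/d)^{1/3}\rceil,\qquad V=\{x_1,\dots,x_d,b_1,\dots,b_{4\Lambda}\}.$$

For $\sigma\in\{-1,1\}^d$, let $h_\sigma(b_j)=j$ and $h_\sigma(x_i)=5\Lambda\sigma_i$. These functions form $\mathcal F$. Choose $\sigma$ uniformly at random.

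Give each $x_i$ mass $p=\Lambda/(8\mu M)$, so that $dp\le1/4$, and share the remaining mass equally among the $b_j$. Let

$$\eta(x_i)=\frac{1+\sigma_i}2,\qquad\eta(b_j)=\frac14+\frac j{8\Lambda}.$$

Let $q_-$ and $q_+$ be the $\Lambda$th and $3\Lambda$th smallest of the scores $f_T(b_j)$.

Let $E_0$ be the event $q_+-q_-\le\Lambda$. On $E_0$, more than $2\Lambda$ of these scores lie in $\Lambda$ unit intervals. They contain at least $\Lambda/2$ disjoint pairs at distance at most $1$. Each such pair has loss at least $1/(2e)$, so these pairs contribute at least $c\Lambda^{-2}$ to (7).

For $i\ge1$, let $E_i$ be the event that either $\sigma_i=1$ and $f_T(x_i)\le q_+$, or $\sigma_i=-1$ and $f_T(x_i)\ge q_-$. On $E_i$, the pairs $(x_i,b_j)$ contribute at least $cp$ to (7).

Fix the other signs, and couple the samples for $\sigma_i=1$ and $\sigma_i=-1$ so that they differ only at the occurrences of $x_i$. Suppose that the first sample avoids $E_0\cup E_i$ and the second avoids $E_i$. Then their values of $f_T(x_i)-q_-$ differ by more than $\Lambda$. One replacement changes this quantity by at most $2\mu$. By Markov's inequality, this happens with probability at most $2\mu Mp/\Lambda=1/4$.

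Consequently $2\mathbf P(E_0)+2\mathbf P(E_i)\ge3/4$ for every $i$. Either $\mathbf P(E_0)\ge3/16$, or $\mathbf P(E_i)\ge3/16$ for all $i\ge1$. The average excess error is therefore at least

$$c\min\{\Lambda^{-2},dp\}\ge c\,(d/(\mu M))^{2/3}.$$

The other term follows from Assouad's argument. Give $b_1$ mass $1/2$ with $\eta(b_1)=1/2$. Give each $x_i$ mass $1/(2d)$ with $\eta(x_i)=1/2+\sigma_i\tau$, where $\tau=c\min\{1,\sqrt{d/M}\}$. Reversing $\sigma_i$ changes the sample law by at most $CM\tau^2/d$ in relative entropy, and hence by at most $1/2$ in total variation if $c$ is small. Since $l(f,x_i,b_1)+l(f,b_1,x_i)=1$, each pair $(x_i,b_1)$ has average loss at least $1/4$. By (7), the average excess error is at least $\tau/8$. ∎

## 5. Stable Ranking Algorithms

Throughout this section, $\psi$ is the exponential link. For a probability measure $\nu$ on $V$, define the soft and hard rank functions

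$$r_{f,\nu}(v)=\int\psi(f(v)-f(v'))\,d\nu(v'),\qquad r^0_{h,\nu}(v)=\int\operatorname{sgn}(h(v)-h(v'))\,d\nu(v').$$

### 5.1. Recovering Scores from Average Ranks

The following formula produces a score whose soft rank function is close to a prescribed one.

**Lemma 14.** *Let $u:V\to[-1,1]$ and $\kappa>0$. Suppose that*

$$\rho(t)^2:=\kappa+1+t^2-2\int|u-t|\,d\nu\tag{8}$$

*is positive for every real $t$, and take $\rho>0$. Then*

$$f(v)=\int_0^{u(v)}\frac{dt}{\rho(t)}\qquad\text{satisfies}\qquad\int|r_{f,\nu}-u|\,d\nu\le\frac\kappa2.\tag{9}$$

*Proof.* Since $\rho(t)\sim|t|$ at infinity, the map $t\mapsto\int_0^t1/\rho$ is an increasing bijection of $\mathbb R$. Its inverse $\tau$ is $C^1$, with $\tau'=\rho(\tau)$ and $\tau(f(v))=u(v)$. Put

$$H(x)=\int\operatorname{sgn}(x-f)\,d\nu,\qquad r(x)=\int\psi(x-f)\,d\nu.$$

Away from the finitely many values of $f$, differentiating (8) gives $\tau''=\tau-H$. Also $\psi''=\psi-\operatorname{sgn}$ away from zero, so $r''=r-H$. Both $\tau$ and $r$ are $C^1$, and hence on all of $\mathbb R$,

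$$\tau(x)-r(x)=B_+e^x-B_-e^{-x}\tag{10}$$

for some constants $B_\pm$. Both are positive, because $r$ is bounded and $\tau(x)\to\pm\infty$ as $x\to\pm\infty$.

Put $I_\pm=\int e^{\pm f}d\nu$ and $\bar u=\int u\,d\nu$. For large $x$, we have $r(x)=1-I_+e^{-x}$, so

$$1-\tau=(I_++B_-)e^{-x}-B_+e^x,\qquad\tau'=(I_++B_-)e^{-x}+B_+e^x.$$

In the same range, (8) reads $(\tau')^2=(1-\tau)^2+\kappa+2\bar u$. Therefore

$$4B_+(I_++B_-)=\kappa+2\bar u.$$

Large negative $x$ similarly gives $4B_-(I_-+B_+)=\kappa-2\bar u$. Adding these identities yields $B_+I_++B_-I_-\le\kappa/2$. By (10) at $x=f(v)$, the left side of this inequality bounds $\int|r_{f,\nu}-u|\,d\nu$. ∎

### 5.2. Two or Three Rates

**Theorem 15.** *Let $k\le3$, $M\ge4$, and $0<\delta\le1$. For every $V$ and $\mathcal F$, there is an algorithm with score stability $CL/(\delta^{3/2}M)$ and excess error at most $C(\delta+\sqrt{L/M})$ for all $P$.*

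*Proof.* Put $z(y)=\mathbf 1_{y\ge2}$ and $w(y)=\mathbf 1_{y\ge2}+\mathbf 1_{y\le2}$. On $\{1,2,3\}$,

$$\operatorname{sgn}(y-y')=z(y)w(y')-z(y')w(y).\tag{11}$$

This factorization underlies the ratio score of [11]. Use these weights in Lemma 9, and put $\bar w=\mathbf Ew(Y)\le2$. Then

$$G(f)=2\bar w\,\mathbf E[z(Y)r_{f,\nu}(X)],\qquad G_0(h)=2\bar w\,\mathbf E[z(Y)r^0_{h,\nu}(X)].$$

Since $0\le z\le w$, every distribution $Q$ on $\mathcal F$ satisfies

$$\Big|G(f)-\sum_hQ(h)G_0(h)\Big|\le8\int\Big|r_{f,\nu}-\sum_hQ(h)r^0_{h,\nu}\Big|\,d\nu.\tag{12}$$

*The algorithm.* From $T_1$, compute

$$Q(h)\propto\exp(L\widehat G(h)/\delta),\qquad u_h=r^0_{h,\nu_1},\qquad u=\sum_hQ(h)u_h.$$

Using $T_2$, compute

$$\kappa=\delta+\max_{h\in\mathcal F,\ |t|\le1}\Big(2\int|u_h-t|\,d\nu_2-1-t^2\Big).$$

The expression in parentheses has opposite values at $t=\pm1$ and decreases as $t$ moves outward from $[-1,1]$. Thus $\kappa\ge\delta$, and the maximum over all real $t$ is the same. Define $\rho$ by (8) with the measure $\nu_2$. Then

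$$\rho(t)^2=\min_{\sigma:V\to\{-1,1\}}\ \sum_hQ(h)\,b(h,\sigma,t),\tag{13}$$

where

$$b(h,\sigma,t)=\kappa+1+t^2-2\int\sigma\cdot(u_h-t)\,d\nu_2\ge\delta.$$

In particular, $\rho\ge\sqrt\delta$. Output the score $f_T$ given by (9).

*Stability.* By Lemma 9(a), one replacement changes each $\ln Q(h)$ by at most $CL/(\delta M)$. It changes $u_h$, $\kappa$, and each $b(h,\sigma,t)$ with $|t|\le1$ by at most $C/M$. It therefore changes each $\ln b(h,\sigma,t)$ by at most $C/(\delta M)$.

Sums and minima of positive numbers preserve bounds on ratios. By (13), $\ln\rho(t)$ changes by at most $CL/(\delta M)$ on $[-1,1]$. Hence $1/\rho(t)$ changes there by at most $CL/(\delta^{3/2}M)$. The endpoint $u(v)$ in (9) changes by at most $CL/(\delta M)$, and the integrand is at most $\delta^{-1/2}$. This proves the stability bound.

*Accuracy.* Under $\nu_1$, the rank $u_h$ has the law of a uniform variable $U$ on $[-1,1]$ averaged over the intervals of a partition. By Jensen's inequality,

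$$2\int|u_h-t|\,d\nu_1\le2\,\mathbf E|U-t|=1+t^2\qquad(|t|\le1).$$

As a function of $h(v)$, the quantity $|u_h(v)-t|$ has variation at most $2$. Lemma 9(c) gives

$$\kappa\le\delta+4\max_h\Delta_h(\nu_1,\nu_2).$$

Both $f_T$ and $r_{f_T,\nu_2}$ are nondecreasing functions of $u$. Lemmas 9(c) and 14 give

$$\begin{aligned}
\|r_{f_T,\nu}-r_{f_T,\nu_2}\|_\infty&\le2\Delta_u(\nu,\nu_2),\\
\int|r_{f_T,\nu_2}-u|\,d\nu&\le\kappa/2+4\Delta_u(\nu,\nu_2),\\
\Big\|u-\sum_hQ(h)r^0_{h,\nu}\Big\|_\infty&\le2\max_h\Delta_h(\nu,\nu_1).
\end{aligned}$$

The function $u$ is independent of $T_2$. By Lemma 9(b), the right side of (12) has expectation at most $C(\delta+\sqrt{L/M})$.

Finally, $Q$ maximizes $\sum_hQ(h)\widehat G(h)$ plus $\delta/L$ times the entropy of $Q$. The entropy is at most $L$, so $\sum_hQ(h)\widehat G(h)\ge\max_h\widehat G(h)-\delta$. Lemma 9(b) and (2) finish the proof. ∎

### 5.3. Any Number of Rates

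For general $k$, we select one ranking and shrink its scores when the selection is about to change. Fluctuations of the sample make such near changes rare.

**Theorem 16.** *Let $k\ge2$ and $0<\mu\le1$. For every $V$ and $\mathcal F$, there is an algorithm with score stability $\mu$ whose excess error for all $P$ is at most*

$$\frac{CL^{3/2}}{\mu\sqrt M}\,\min\{|V|,\ \ln(2+\mu\sqrt M)\}.$$

*Proof.* Put $\ell=\lceil\log_2N\rceil$. If $M<4\ell$, the output $0$ suffices, so assume $M\ge4\ell$. Take $w\equiv1$ and $u_h=r^0_{h,\nu_1}$.

*The algorithm.* Place the members of $\mathcal F$ at the leaves of a complete binary tree of depth $\ell$, with repetitions if needed. Give each node the value $\max m\widehat G(h)/2$, taken over the leaves below it. From $T_2$, form $\ell$ disjoint groups of $q=\lfloor M/(4\ell)\rfloor$ disjoint pairs. Let $Z_j$ be the sum of $\operatorname{sgn}(Y-Y')$ over the pairs of group $j$.

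Descend from the root. At step $j$, let $\Gamma_j$ be the value of the right child, minus the value of the left child, plus $Z_j$. Go right exactly when $\Gamma_j>0$. If $\hat h$ is the leaf reached, output

$$f_T=s\,u_{\hat h},\qquad s=\frac\mu8\min\{m,|\Gamma_1|,\dots,|\Gamma_\ell|\}.$$

*Stability.* One replacement changes the comparison at any fixed node by at most $4$, and changes $u_h$ by at most $2/m$. If two neighbors reach the same leaf, their outputs differ by at most $\mu/2+\mu/4$. Otherwise, at the step where their paths separate, $|\Gamma_j|+|\Gamma'_j|\le4$. Their outputs then differ by at most $s+s'\le\mu/2$.

*Selection error.* Step $j$ lowers the node value by at most $|Z_j|$, and $\mathbf E|Z_j|\le\sqrt q$. With Lemma 9(b), this gives

$$\max_hG_0(h)-\mathbf E\,G_0(\hat h)\le C\sqrt{L/M}.\tag{14}$$

*Shrinkage error.* We may assume $\theta>0$. The number $J$ of nonzero terms in $Z_j$ is binomial with parameters $q,\theta$, and their signs are independent and fair. Thus, for every integer $i$,

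$$\mathbf P(Z_j=i)\le\mathbf E(1+J)^{-1/2}\le(\theta q)^{-1/2}.$$

The variable $Z_j$ is independent of $T_1,Z_1,\dots,Z_{j-1}$, so $\mathbf P(|\Gamma_j|\le y)\le(2y+1)(\theta q)^{-1/2}$. A union bound gives

$$\mathbf P(s\le x)\le\beta(1+x)\quad(x\ge0),\qquad\beta=\frac{C\ell^{3/2}}{\mu\sqrt{\theta M}}.\tag{15}$$

For $x\ge\mu m/8$, this holds because the right side exceeds $1$.

Since $u_h$ is a nondecreasing function of $h$, for every fixed $h$ and $s$ we have

$$G_0(h)-G(su_h)\le\mathbf E\big[\mathbf 1_{Y\ne Y'}\,\mathbf 1_{h(X)\ne h(X')}\,e^{-s|u_h(X)-u_h(X')|}\big],\tag{16}$$

where the expectation is over the test pair. Put $\omega=\max_h\Delta_h(\nu,\nu_1)$. If $h(v')>h(v)$, then

$$u_h(v')-u_h(v)\ge\nu_1\big(h(v)<h\le h(v')\big),$$

and a symmetric inequality holds when $h(v')<h(v)$. For fixed $v$, the set of $v'$ with $h(v')\ne h(v)$ and $|u_h(v')-u_h(v)|\le y$ therefore has $\nu$-mass at most $2y+4\omega$.

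When $Y\ne Y'$, at least one of the two differs from a fixed most likely rate, and each does so with probability at most $\theta$. Condition on that test point and integrate the preceding mass bound against $se^{-sy}dy$. This bounds the right side of (16) by

$$2\theta\big(\min\{1,2/s\}+4\omega\big),$$

a bound that is also valid when $s=0$. By (15),

$$\mathbf E\min\{1,2/s\}\le\int_0^1\min\{1,3\beta/y\}\,dy\le C\beta\ln(2+\mu\sqrt M).$$

Since $\theta\beta\le CL^{3/2}/(\mu\sqrt M)$, Lemma 9(b) and (14) give the bound with the logarithm.

For the bound with $|V|$, define $u_h$ using the uniform measure on $V$ instead. Stability, (14), and (15) are unaffected. Distinct ranks now differ by at least $2/|V|$, so (16) is at most $\theta e^{-2s/|V|}$. By (15), its expectation is at most $\theta\beta(1+|V|/2)$. ∎

*Proof of Theorem 5.* The lower bound in (i) is Theorem 13. For the upper bound, apply Theorem 15 with $\delta=(CL/(\mu M))^{2/3}$. If $\delta>1$ or $M<4$, output $0$ instead. Part (ii) follows from Theorem 12 with $\alpha=\mu$ and from Theorem 16. ∎

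### 5.4. General Misranking Costs

Suppose that misordering rates $a>b$ costs $c_{ab}>0$, and insert the factor $c_{YY'}$ in (1). Let $K$ be the skew-symmetric matrix with $K_{ab}=c_{ab}$ for $a>b$.

**Theorem 17.** *If $K$ has rank two, the bounds of Theorem 5(i) hold for the weighted error. Otherwise, the bounds of Theorem 5(ii) hold. The constants now depend on $K$.*

Rank two is the cost condition of [11]. The costs $c_{ab}=a-b$ satisfy it for every $k$.

*Proof.* Scale $K$ so that its entries are at most $1$ in absolute value, and use $K_{yy'}$ in place of $\operatorname{sgn}(y-y')$ in $G$, $\widehat G$, and $A$. The proofs of Theorems 13 and 16 are unchanged up to constants.

If $K$ has rank two, the Plücker relation gives

$$K_{ab}K_{k1}=K_{a1}K_{kb}-K_{b1}K_{ka}.$$

Thus $K$ factors as in (11), with $z(y)=K_{y1}/K_{k1}$ and $w(y)=z(y)+K_{ky}>0$. Lemma 9 and Theorem 15 hold for these weights, with constants depending on $K$.

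Otherwise, $K$ has rank at least four. Choose a positive vector $p\notin\ker K$ with entries summing to $1/3$. The hyperplane $\{x:p^\top Kx=0\}$ strictly contains $\ker K+\mathbb Rp$. Choose $x$ in the difference, small enough that $p\pm x$ are positive. Give three vertices the mass vectors $p+x$, $p-x$, and $p$. Then $A=0$, and any two of these vectors are independent modulo $\ker K$.

Varying one mass vector therefore changes the two coordinates of $A$ that involve it arbitrarily. So the derivative of $P\mapsto A$ is surjective. Rescaling $P$ leaves $A=0$, so the derivative remains surjective on the distributions of total mass one. The implicit function theorem gives a continuous map $A\mapsto P_A$ on a small cube about zero. The proof of Theorem 12 applies with this cube in place of that of Lemma 10. ∎

## 6. Conclusion

For deterministic algorithms and the smoothed ranking error (1), the number of rates decides whether the classical stability theory can accommodate uniformly accurate ranking. With at most three rates it can, and the optimal tradeoff has exponent $2/3$. With four or more rates and equal costs, uniform consistency forces $\mu\sqrt M\to\infty$, where the bounds of [1, 3, 4] are vacuous. Weighting each mistake by the difference of the rates removes this obstruction.

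The lower bounds are minimax, so the hard distribution may depend on the algorithm and on $M$. Determinism is essential in Theorems 6 and 12: for every $k$, drawing a ranking from the distribution $Q$ of Section 5.2 gives expected losses with stability $O(L/(\delta M))$ and excess error $O(\delta+\sqrt{L/M})$.

Two questions remain open. We have proved the sharp upper bound for $k\le3$ only for the exponential link. For $k\ge4$, Theorems 12 and 16 match up to constants on the three-vertex instance, but we have not determined the optimal dependence on $N$, or whether the factor $\ln(2+\mu\sqrt M)$ is needed in general.
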